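\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{url,amsmath,amssymb}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}
\tcbset{colback=white,colframe=black,boxrule=0.4pt,arc=0pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Rewarding Informed Voting without Secret Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask whether a finite committee of outcome-neutral representatives can be paid
to vote on its information when every ballot is public and the correct decision
is never verified. Each ballot is subject to an independent private pressure.
With atomless pressure and a deadline, no reward rule elicits any information.
We show that removing the deadline reverses this conclusion. Under our
\emph{overtime rule}, two representatives keep posting public bits after the
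vote until a coin stops them. For bounded, regular pressure and a large enough
budget, the rule has an equilibrium in which these two vote their signals with
probability close to one and all others strictly prefer to vote theirs. This
holds even if research is costly, hidden, and can be postponed until earlier
votes have been seen. We then price transparency for representatives who already
hold signals of a fixed, imperfect precision. Error probability $\varepsilon$ is
attainable in equilibrium with budget $O(\log(1/\varepsilon))$ under sealed
ballots and $O(1/\varepsilon)$ under public ballots. For logistic pressure, the
first bound is optimal and the second is optimal up to a logarithmic factor,
over all committee sizes, revision procedures, and decision rules.
\end{abstract}

\section{Introduction}\label{sec:intro}

A treasury that pays for informed votes usually cannot check which vote was
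correct. It can only compare ballots with one another. Such comparisons give a
voter a reason to use her information when it helps her predict the other
ballots. On a public ledger she can read them instead. The last voter has
nothing left to predict, so her vote need not reflect her information, and it is
then useless for checking the voter before her.

Cardano's governance faces this difficulty. Its delegated representatives
(DReps) cast public ballots and may revise them \cite{cip}. Beccuti and
Schneider \cite{BS} show that a fixed budget can make sincere voting strictly
optimal when DReps vote simultaneously. They point out that visible interim
votes may lead DReps to copy others instead of doing research, leave that
setting open, and propose concealing ballots by commitments or threshold
encryption. This raises two questions. Is concealment necessary? If it is not,
how much is it worth?

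We answer both questions in their information model. A finite committee decides
on a proposal of unknown quality. DReps have conditionally independent binary
signals of equal, imperfect precision and do not care about the decision. We let
the designer choose the whole procedure: who votes when, how often ballots may
be revised, when voting closes, and how the record determines the decision and
the payments. So that an equilibrium cannot rest on indifference alone, each
ballot is subject to a private \emph{pressure} toward one side, drawn afresh
each time. Resisting it is costly.

Our starting point is a version of a known unraveling argument.

\begin{tcolorbox}
\textbf{Result 1. Deadlines.}

If ballots are public, the procedure has a deadline, and pressure is atomless,
then in every equilibrium the record is independent of the proposal's quality.
This holds for every reward rule and budget, however small the pressure.

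\smallskip
\textit{Theorem~\ref{thm:deadline}.}
\end{tcolorbox}

One might expect the same conclusion without a deadline. A finite committee has
finitely many signals, and whoever reveals the last of them cannot be checked.
Strulovici \cite{Str} proves an impossibility of this kind for agents who each
report once. Our main result is that the conclusion fails when two members may
keep speaking.

\begin{tcolorbox}
\textbf{Result 2. Secrecy is unnecessary.}

Fix a committee of at least three DReps. Suppose that pressure is bounded and
satisfies a regularity condition (Def.~\ref{def:moderate}). With a large enough
budget, the fully public overtime rule has an equilibrium in which two DReps
vote their signals with probability as close to one as desired and all others
strictly prefer to vote theirs.

The same holds when a signal requires costly, hidden research that a DRep may
postpone until she has read the earlier ballots.

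\smallskip
\textit{Lemma~\ref{lem:overtime}; Theorem~\ref{thm:overtime}.}
\end{tcolorbox}

The rule adds two public bits to the vote on average. Its only parameter is the
prize. In equilibrium, each extra bit reveals just enough to discipline the one
before it. These amounts decay geometrically, so the information that supports
the incentives is never used up.

We next compare the budgets required with and without concealment. Let $\kappa$
denote the scale of the pressure.

\begin{tcolorbox}
\textbf{Result 3. The price of transparency.}

Suppose that DReps already hold their signals. Under regular pressure, error
probability $\varepsilon$ is attainable in equilibrium with budget
$O(\kappa\log(1/\varepsilon))$ if ballots may be sealed, and
$O(\kappa/\varepsilon)$ if they are public.

Under logistic pressure, the first bound is optimal, and every public procedure
needs $\Omega(\kappa/(\varepsilon\log(1/\varepsilon)))$. The logarithm
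disappears for procedures that always expect $o(1/\varepsilon)$ further ballots.

\smallskip
\textit{Theorems~\ref{thm:upper} and~\ref{thm:lower};
Corollary~\ref{cor:price}.}
\end{tcolorbox}

Thus, under logistic pressure, the best attainable error falls exponentially in
the budget with sealed ballots and roughly in inverse proportion to it with
public ballots. The negative results cover every equilibrium. The positive
results establish existence, and other equilibria may be uninformative.

\paragraph{Roadmap.}
Section~\ref{sec:model} defines voting protocols and pressure and states the
limitation on deadlines. Section~\ref{sec:otr} presents the overtime rule.
Section~\ref{sec:budget} relates the budget to decision accuracy.
Section~\ref{sec:conclusion} discusses the scope of the results. All proofs are
in Appendix~\ref{app:proofs}.

\subsection{Related Literature}

Our work draws on research about rewards in blockchain governance, about
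sequential elicitation without verification, and about games with private payoff
shocks.

In the first branch, \cite{BLMP} study how a fixed budget induces effort among
DReps, and \cite{BS} add the decision of how to vote. Payments for
outcome-neutral jurors are designed in \cite{CS}. As in peer prediction
\cite{MRZ}, the voting incentives in \cite{BS,CS} come from ballots that the
voter has not seen and that are cast without seeing hers. We remove this
simultaneity.

In the second branch, the closest work is \cite{Str}. Agents there arrive one at
a time, may search for evidence at a cost, and report once in public. If the
supply of evidence is bounded, no equilibrium is informative. That paper also
treats witnesses with free information and private reporting shocks, and obtains
a positive result when evidence is in sufficiently plentiful, unbounded supply.
The self-resolving prediction markets of \cite{SKC} stop at a random time, draw
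on a large pool of agents who each report once, and give the last few a flat
fee. Those agents are indifferent about their reports. To our knowledge,
Theorem~\ref{thm:overtime} is the first positive result for a fixed committee
with fully public reports in which no one's informative behavior need rest on
indifference. Our lower bound allows any number of reports per agent. Mechanisms
that withstand leaks of concurrent actions are characterized in \cite{HPZ} for
finite games, whereas our construction needs an unbounded horizon.

The third branch supplies several of our ingredients. Pressure is a payoff shock
in the sense of \cite{Har}, and the logistic case corresponds to logit play
\cite{MP}. Such shocks are known to eliminate dependence on payoff-irrelevant
information in sequential games \cite{BMM13} and in cheap talk \cite{DK}. We
claim no novelty for the argument behind Theorem~\ref{thm:deadline}. Choosing a
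player's mixture to control her opponent's payoffs goes back at least to
\cite{EV}, and \cite{BMM08} purify such equilibria with strategies that depend
on the whole history. We use this idea to deliver \emph{different} incentives to
different signals. Doing so consumes private information, and the new step is to
show that a finite stock of it suffices.

Finally, random termination defeats backward induction in rational secret
sharing \cite{HT}. Rewards for being imitated by one's successor appear in
\cite{SST}, where agents care about the state. Our public protocol for high
accuracy modifies Wald's sequential test \cite{Wald}, and the lower bound uses
the product form of transcripts familiar from communication complexity
\cite{BJKS}.

\section{Model}\label{sec:model}

The proposal has quality $\theta\in\{+,-\}$, with $\Pr(\theta=+)=\mu\in(0,1)$.
We identify $\pm$ with $\pm1$. The decision is an \emph{error} if it rejects in
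state $+$ or accepts in state $-$. There are $N$ DReps. Their signals
$s_i\in\{+,-\}$ are independent given $\theta$, and
\[
\Pr(s_i=\theta\mid\theta)=p=\tfrac12+x,\qquad q=1-p,\qquad L=p/q,
\]
where $x\in(0,1/2)$ is fixed. We consider two forms of access to signals,
indexed by a research cost $c\geq0$.
\begin{itemize}
\item \emph{Signals in hand} ($c=0$). Each DRep knows her signal from the start.
This is the voting stage of \cite{BS} at the effort profile $(x,\ldots,x)$.
\item \emph{Hidden research} ($c>0$). Each DRep starts uninformed. Immediately
before any of her ballots, she may privately pay $c$ to see her signal.
\end{itemize}

\subsection{Voting Protocols}

A \emph{protocol} maintains a public record $h$. As a function of the record, it
takes one of four steps, which is then added to the record:
\begin{enumerate}
\item run a public lottery with finitely many outcomes;
\item ask a DRep for a ballot in $\{+,-\}$ and store its value unopened;
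\item open one stored ballot;
\item stop, announce a decision, and pay amounts $f_i\geq0$ with
$\sum_i f_i\leq B$.
\end{enumerate}
We require it to stop almost surely however the DReps behave. A DRep may be
asked many times, so binary ballots can encode revisions, longer messages, and
the choice to wait. The budget constraint holds in every realization, as in
\cite{BS}.

A protocol is \emph{public} if it opens every ballot as soon as it is cast. It
has \emph{secrecy at most $k$} if at most $k$ DReps have unopened ballots at any
time. Public protocols have secrecy at most one. A cryptographic commitment
counts as an unopened ballot. A protocol has a \emph{deadline} if its number of
steps is bounded. It has \emph{length at most $T$} if, from every record and
under any behavior, the expected number of further ballots is at most $T$.

\subsection{Pressure and Equilibrium}

When asked for a ballot, a DRep privately observes a pressure $\xi$. If $\xi>0$,
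voting $+$ costs her $\xi$. If $\xi<0$, voting $-$ costs her $|\xi|$. The other
ballot is free. She sees $\xi$ before deciding whether to research. Her payoff
is her payment minus her research and pressure costs.

We write $\xi=Q(\zeta)$, where $Q$ is a quantile function and $\zeta$ is a fresh
uniform draw from $(0,1)$, seen only by her and independent of all other draws.
The function $Q$ may depend on the DRep and on the record. For instance,
pressure may lean toward the current majority. The DReps know these functions,
but the designer need not.

\begin{definition}[Moderate pressure]\label{def:moderate}
For $\kappa>0$, pressure is \emph{$\kappa$-moderate} if every $Q$ satisfies
\[
|Q(y)|\leq\kappa,\qquad |Q(y)-Q(y')|\leq\kappa|y-y'|
\qquad\text{for }y,y'\in[1/4,3/4].
\]
\end{definition}

Examples include zero pressure, uniform pressure on any subinterval of
$[-\kappa/2,\kappa/2]$, and \emph{logistic} pressure
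$Q(y)=\lambda\ln\frac{y}{1-y}$ with scale $\lambda\leq\kappa/6$.

An \emph{equilibrium} is a profile of strategies that are optimal at every
information set, under beliefs that follow Bayes' rule wherever possible. We
call $\Pr(\theta=+\mid h)$ the \emph{public belief}.

\begin{theorem}[A limitation of deadlines]\label{thm:deadline}
Let $c\geq0$, and suppose that every pressure distribution is atomless. In every
equilibrium of a public protocol with a deadline, the final record is
independent of $\theta$. The error probability is therefore at least
$\min\{\mu,1-\mu\}$.
\end{theorem}

In particular, neither sharing rule of \cite{BS} elicits information under
atomless pressure if DReps vote one at a time in public before a deadline. The
theorem does not apply when two ballots can be cast unseen by each other.
Theorem~\ref{thm:lower} will cover that case.

\section{Overtime Rule}\label{sec:otr}

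The overtime rule has a prize $b$ and two designated DReps, called
\emph{closers}.
\begin{enumerate}
\item Each of $m$ DReps casts one \emph{opening ballot}.
\item One opening ballot is drawn uniformly at random, and is opened if
necessary. Call it ballot $0$.
\item The closers take turns casting public ballots $1,2,\ldots$. The first
closer starts, unless she cast ballot $0$. After each of these ballots, a fair
coin decides whether overtime ends.
\item If the last two ballots of the sequence $0,1,2,\ldots$ agree, the author
of the earlier one receives $b$. Otherwise nobody is paid.
\end{enumerate}
Only opening ballots count toward the decision. The \emph{public roll call with
overtime} is the following instance. All $N$ DReps cast public opening ballots
in a fixed order, the first two serve as closers, the prize is $B$, and a simple
majority decides.

\subsection{Analysis}

Every ballot is a bet on the next one. Consider signals in hand and pressure
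uniform on $[-\kappa/2,\kappa/2]$. Suppose that a closer's probability of voting
$+$ is to differ by $\gamma$ between her two signals. Her expected gain from
voting $+$ must then differ by $\kappa\gamma$. Because signals are correlated,
this is achieved if the next ballot depends on its author's signal by an amount
of order $\kappa\gamma/b$. For a large prize, each ballot therefore needs less
information from its successor than it carries itself. The total amount revealed
is small, and the closers' signals stay uncertain and correlated at every
record.

The next lemma makes this precise. Say that a DRep \emph{wavers at rate
$\delta\in(0,1/2)$} if she votes $+$ without consulting her signal with
probability $\delta$, does the same for $-$, and otherwise consults her signal
and votes it. Her ballot then differs from her signal with probability $\delta$.
We use two configurations.
\begin{description}
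\item[(I)] Signals are in hand, and the closers cast no opening ballots.
\item[(II)] Opening ballots are public. The closers cast the first two and waver
at rate $\delta$.
\end{description}
A closer's \emph{type} is $\tau=s_i$ if she knows her signal and $\tau=0$
otherwise. At any record in overtime, two types are consistent with this
behavior. They are the two signals if $c=0$. If $c>0$, they are $0$ and her own
opening ballot. In the latter case, what she keeps secret is whether she did the
research.

\begin{lemma}[Incentives from overtime]\label{lem:overtime}
Let pressure be $\kappa$-moderate. Start the overtime rule at a record where its
participants have not yet voted. Fix their opening behavior, in configuration
\textup{(I)} or \textup{(II)}, so that both values of each ballot have positive
probability. Suppose that the public belief $\pi$ satisfies $\pi(1-\pi)\geq v$
up to the start of overtime. At each request for an opening ballot, prescribe
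numbers $u(+),u(-)\in[-U,U]$.

There is a constant $C_0$, depending only on $x$ and, in \textup{(II)}, on
$\delta$, with the following property. If $0<\chi\leq1/2$ and
\[
b\geq\frac{C_0\,m\,(U+\kappa)}{\chi v},
\]
then the closers have overtime strategies, involving no research, such that:
\begin{enumerate}
\item Conditional on her signal being $s$, the author of an opening ballot
expects that ballot to earn $u(s)$ more if it is $+$ than if it is $-$.
\item For both consistent types, a closer's strategy is optimal among strategies
without research. The expected payoff from her overtime ballots depends only on
the order of play.
\item Overtime moves the public log-odds by at most $\chi$.
\item Knowing her signal when she is not supposed to, or holding a signal
inconsistent with her opening ballot, raises a closer's overtime payoff by at
most $C_0\kappa\chi/v$ before research costs.
\end{enumerate}
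\end{lemma}

Part~1 lets the equilibrium act as though a DRep's pay could depend on her
private signal. Part~2 ensures that a closer gains nothing by manipulating later
beliefs. Together they give our main result.

\begin{theorem}[Informed voting in public]\label{thm:overtime}
Fix an odd $N\geq3$, together with $\mu$, $x$, $\kappa$, $c\geq0$, and
$\delta\in(0,1/2)$. There is a $B_0$ such that the following holds for every
$B\geq B_0$ and every $\kappa$-moderate pressure with $|\xi|\leq\kappa$. The
public roll call with overtime has an equilibrium in which:
\begin{enumerate}
\item each DRep other than the closers learns her signal and votes it, and this
is her unique best response at every record and every pressure;
\item each closer wavers at rate $\delta$.
\end{enumerate}
Its success probability is at least
\[
\sum_{j>N/2}\binom Nj p^jq^{N-j}-2\delta .
\]
\end{theorem}

The sum is the accuracy of simultaneous, signal-following voting in \cite{BS}.
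Public voting approaches it with no concealed ballot and no outside source of
information. A DRep who faces an overwhelming majority still pays for research,
and votes against that majority when her signal says so. Uniform pressure on
$[-\kappa/2,\kappa/2]$ satisfies the hypotheses of both
Theorems~\ref{thm:deadline} and~\ref{thm:overtime}. In that environment,
informative public voting is possible if and only if the designer may dispense
with a deadline.

With signals in hand, the effort stage of \cite{BS} can be restored. Add her
effort cost $ax$ to each DRep's payment, and cancel all payments unless voting
weights are equal. A unilateral change of effort then yields at most zero.
Effort $x$ yields at least zero, because following one's pressure is free.

\section{Budget and Decision Accuracy}\label{sec:budget}

The budget used to prove Theorem~\ref{thm:overtime} grows exponentially with the
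committee. Once the record nearly settles the question, the remaining signals
are nearly independent, and each says little about any later ballot. We now ask
how much of this cost is unavoidable. Throughout the section, signals are in
hand and the designer chooses $N$. Budgets exclude compensation for effort.

Say that a protocol \emph{attains error $\varepsilon$} if, for every
$\kappa$-moderate pressure, it has an equilibrium with error probability at most
$\varepsilon$.

\begin{theorem}[Sufficient budgets]\label{thm:upper}
Let $c=0$. There is a constant $C=C(\mu,x)$ such that, for every
$\varepsilon\in(0,1/2)$:
\begin{enumerate}
\item a protocol with sealed ballots attains error $\varepsilon$ with budget
$C\kappa\ln(1/\varepsilon)$;
\item a public protocol attains error $\varepsilon$ with budget
$C\kappa/\varepsilon$.
\end{enumerate}
In both cases, the number of DReps and the length are at most
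$C\ln(1/\varepsilon)$.
\end{theorem}

The public protocol collects one opening ballot at a time, raises the prize as
the lead grows, and stops when the lead is large enough. The next theorem shows
that no procedure can do much better, even if the designer knows the pressure
distribution.

\begin{theorem}[Necessary budgets]\label{thm:lower}
Let $c=0$, let all pressure be logistic with scale $\lambda$, and put
$\mu_0=\min\{\mu,1-\mu\}$. Suppose that a protocol with budget $B$, for any
number of DReps, has an equilibrium with error probability at most
$\varepsilon>0$.
\begin{enumerate}
\item Then $B\geq\dfrac{\mu_0\lambda}{2L^4}\ln\dfrac{\mu_0}{2\varepsilon}$.
\item If the protocol has secrecy at most $k$ and
$12L^{2k+2}\varepsilon<\mu_0$, then
\[
B\geq\frac{\lambda}{24L^{2k+10}\,\varepsilon\ln(1/\varepsilon)}.
\]
If it also has length at most $T$, then
\[
B+\lambda T\geq\frac{\lambda}{12L^{2k+8}\,\varepsilon}.
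\]
\end{enumerate}
\end{theorem}

The proof considers a record at which one state has small odds $o$. Whatever her
signal, a DRep is then almost sure of the other state. Her two types face almost
the same strictly concave problem, so they choose almost the same plan for all
their remaining ballots. We show that the information revealed by the whole
committee from then on is at most of order $oB/\lambda$, up to a logarithm and
apart from the $k$ DReps whose ballots are already sealed. Further revisions
cannot raise this bound, and neither can further DReps, because they all share
one budget.

\begin{corollary}[The price of transparency]\label{cor:price}
Let $c=0$ and fix $\mu$ and $x$. As $\varepsilon\to0$, the infimum of the
budgets that attain error $\varepsilon$ is:
\begin{enumerate}
\item $\Theta(\kappa\log(1/\varepsilon))$ among all protocols;
\item between $\Omega(\kappa/(\varepsilon\log(1/\varepsilon)))$ and
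$O(\kappa/\varepsilon)$ among public protocols;
\item $\Theta(\kappa/\varepsilon)$ among public protocols of length at most
$\varepsilon^{-1/2}$;
\item infinite among public protocols with a deadline.
\end{enumerate}
Moreover, attaining error $\varepsilon$ with $B/\kappa$ polynomial in
$\log(1/\varepsilon)$ requires secrecy $\Omega(\log(1/\varepsilon))$.
\end{corollary}

The last statement matters for ledgers on which a few ballots happen to share a
block. Concealing a bounded number of DReps at a time changes only the constant
in the lower bound. The savings from secrecy require concealing, up to a
constant factor, as many DReps as the sealed protocol uses.

\section{Conclusion and Discussion}\label{sec:conclusion}

A finite committee can be paid to research a proposal and vote on its findings
in full public view. What this requires is an uncertain closing time and two
members who keep part of their information private. Concealment is nevertheless
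valuable. Under logistic pressure and with signals in hand, it lowers the budget
for error $\varepsilon$ from roughly $1/\varepsilon$ to $\log(1/\varepsilon)$.
This gives a quantitative reason for the confidential ballots proposed in
\cite{BS}, and the reason applies to every reward rule.

The results have several limits. The overtime equilibrium requires the DReps to
know the environment and to coordinate on finely tuned behavior. We do not
address equilibrium selection, collusion, or identity splitting. Pressure is
drawn afresh for each ballot, and persistent private biases could change both
the positive and the negative results. Theorem~\ref{thm:lower} is proved only
for logistic pressure and signals in hand, and it weakens as signals become
perfect. Finally, a logarithmic gap remains for public protocols of unrestricted
length.

\appendix
\section{Missing Proofs}\label{app:proofs}

We first record three facts about beliefs. Fix a strategy profile, and regard
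all signals as drawn at the outset. The probability of a record factors as
\[
\Pr(h\mid s_1,\ldots,s_N)=A_0(h)\prod_{i=1}^N A_i(h,s_i).
\]
Here $A_0$ collects the public lotteries, and $A_i$ is the probability that DRep
$i$, facing the requests in $h$, casts the ballots that $h$ shows as hers. The
factor $A_i$ changes only when one of her ballots is opened. Put
$\ell_i^\theta(h)=\sum_s\Pr(s_i=s\mid\theta)A_i(h,s)$. At every record of
positive probability:
\begin{description}
\item[(B1)] Given $\theta$ and $h$, the private histories of different DReps are
independent.
\item[(B2)] The public odds equal the prior odds times
$\prod_i\ell_i^+(h)/\ell_i^-(h)$. Each factor lies in $[1/L,L]$, so one step
changes the odds by a factor of at most $L^2$.
\item[(B3)] A DRep's own odds are obtained by replacing her factor with
$L^{s_i}$ if she knows her signal and with $1$ otherwise. They are within a
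factor $L^2$ of the public odds.
\end{description}
We also use that multiplying the odds by $r\geq1$, or dividing them by $r$,
changes each of $\pi$, $1-\pi$, and $\pi(1-\pi)$ by a factor of at most $r$.

\subsection{Proof of Theorem~\ref{thm:deadline}}
\begin{proof}
We show by backward induction that, from each record, the law of subsequent play
and every DRep's expected continuation payoff depend only on that record. We
treat a request and the opening of its ballot as one step. The claim is clear at
final records and is preserved by public lotteries.

Suppose that DRep $i$ is asked for a ballot. By induction, her continuation
payoffs after voting $+$ and $-$ differ by a number $u(h)$ that depends on
neither her private history nor her beliefs. She does no costly research, votes
$+$ if $\xi<u(h)$, and votes $-$ if $\xi>u(h)$. Equality has probability zero.
This proves the claim. At the initial record, it says that play is independent
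of $\theta$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:overtime}}
\begin{proof}
We construct the strategies forward, one ballot at a time. We maintain the
following invariant. The overtime ballots cast so far have changed the public
odds, and the odds between each closer's two types given $\theta$, by a factor
of at most $2$.

\paragraph{Forecasts.}
Consider a DRep casting a ballot, and let $\tau'$ be the type of the closer
whose ballot would follow hers in overtime. We compare two cases for the DRep:
her two signals at an opening ballot, and her two consistent types in overtime.
By (B1), her forecast of $\tau'$ is $e_-+(e_+-e_-)\hat\pi$, where
$e_\theta=\E[\tau'\mid\theta,h]$ and $\hat\pi$ is her own belief.

Her odds in the two cases differ by a factor of at least $L$. By (B3), her two
beliefs $\hat\pi_1>\hat\pi_2$ satisfy
\[
\hat\pi_1-\hat\pi_2\geq(1-1/L)\,\hat\pi_1(1-\hat\pi_2)
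\geq(1-1/L)L^{-4}\,v/2 .
\]
Next we bound $|e_+-e_-|$. Let $\rho\in[1/2,2]$ be the likelihood ratio, between
her two types, of the following closer's overtime ballots so far. In the two
states, the odds between her types are
\[
\begin{array}{ll}
\rho L\ \text{ and }\ \rho/L & \text{in (I)},\\[2pt]
\frac{1-\delta}{\delta}\rho L\ \text{ and }\ \frac{1-\delta}{\delta}\rho/L
 & \text{in (II) with }c=0,\\[2pt]
\frac{1-2\delta}{\delta}\rho p\ \text{ and }\ \frac{1-2\delta}{\delta}\rho q\qquad
 & \text{in (II) with }c>0.
\end{array}
\]
Her two types differ by at least one. Hence $|e_+-e_-|$ is bounded below in
terms of $x$ and, in (II), $\delta$. The remaining case is the first opening
ballot in (II), when the following closer has not yet voted. Her wavering does
not depend on that ballot, and $e_+-e_-\geq4x(1-2\delta)$.

Thus the two forecasts $F_1,F_2\in[-1,1]$ satisfy $|F_1-F_2|\geq g:=c_0v$, for a
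constant $c_0\in(0,1]$ depending only on these parameters. Given any two targets
$t_1,t_2$, define
\[
z(\tau')=t_1+(t_2-t_1)\frac{\tau'-F_1}{F_2-F_1}.
\]
The expectation of $z(\tau')$ is $t_j$ in case $j$. On $[-1,1]$,
\begin{equation}\label{eq:tilt}
\max z-\min z\leq\frac{2|t_1-t_2|}{g},\qquad
|z|\leq|t_1|+\frac{2|t_1-t_2|}{g}.
\end{equation}
Take $C_0=128/c_0$, so that $bg\geq128\,m(U+\kappa)/\chi$. Let $\gamma_t$ be the
largest difference, over records, between the two types' probabilities of voting
$+$ at overtime ballot $t$.

\paragraph{The first overtime ballot.}
For each request of an opening ballot, form $z$ from the forecasts at that
request and the targets $mu(s)/b$. If that ballot is drawn, let ballot $1$ be
$+$ with probability $1/2+z(\tau')$. An opening ballot is drawn and is second to
last with probability $1/(2m)$. Its expected earnings from $+$ therefore exceed
those from $-$ by $(b/m)\E[z(\tau')]=u(s)$. This proves Part~1. By
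\eqref{eq:tilt},
\[
\gamma_1\leq\frac{4mU}{bg}\leq\frac{\chi}{32},\qquad
|z|\leq\frac{5mU}{bg}\leq\frac14 .
\]

\paragraph{Later ballots.}
Suppose that type $\tau$ is to vote $+$ at ballot $t\geq1$ with probability
$y(\tau)\in[1/4,3/4]$. She does so when $\zeta<y(\tau)$. Let $Q$ be her current
quantile function. The expected pressure cost of using the threshold $y$ is
\[
\phi(y)=\int_0^y\max\{Q,0\}+\int_y^1\max\{-Q,0\}.
\]
Since $Q$ is nondecreasing, $0\leq\phi(y)\leq|Q(y)|\leq\kappa$ on $[1/4,3/4]$.
Also $\phi'=Q$ there. Define
\[
\psi_+(y)=\phi(y)+(1-y)Q(y),\qquad \psi_-(y)=\phi(y)-yQ(y).
\]
These functions satisfy
\begin{equation}\label{eq:psi}
\psi_+(y)-\psi_-(y)=Q(y),\qquad y\psi_+(y)+(1-y)\psi_-(y)=\phi(y).
\end{equation}
On $[1/4,3/4]$ they are bounded by $2\kappa$ in absolute value. They are also
$\kappa$-Lipschitz, because $\psi_+'=(1-y)Q'$ and $\psi_-'=-yQ'$ almost
everywhere.

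For each ballot $w\in\{+,-\}$, form $z$ from her forecasts and the targets
$4\psi_w(y(\tau))/b$. If she votes $w$ and overtime continues, let the next
closer repeat $w$ with probability $1/2+z(\tau')$. By \eqref{eq:tilt},
\begin{equation}\label{eq:decay}
\gamma_{t+1}\leq\frac{8\kappa}{bg}\,\gamma_t\leq\frac{\gamma_t}{2},
\qquad |z|\leq\frac{16\kappa}{bg}\leq\frac14 .
\end{equation}
All probabilities thus stay in $[1/4,3/4]$. The log-likelihood ratio of ballot
$t$, between types or between states, is at most $4\gamma_t$ in absolute value.
Every partial sum of the numbers $4\gamma_t$ is at most $\chi/4<\ln2$. This
maintains the invariant and proves Part~3.

\paragraph{Optimality.}
Call the prize won by a ballot, minus its pressure cost, the \emph{stage payoff}
of that ballot. An overtime ballot is second to last with probability $1/4$. So
type $\tau$ expects the prize $b/8+\psi_w(y(\tau))$ from voting $w$.

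By the first identity in \eqref{eq:psi}, the prescribed threshold maximizes her
expected stage payoff at every pressure. By the second, this maximum averages to
exactly $b/8$ over the pressure, for both types and at every record. Her
overtime payoff is the sum of her stage payoffs, and her ballots do not affect
when overtime ends. No strategy without research can therefore improve on
maximizing each stage separately. This proves Part~2.

Finally, under any belief about the other closer's type, the expected prize for
either ballot at step $t$ is within $(b/4)\gamma_{t+1}$ of that of a consistent
type. By \eqref{eq:decay}, the total gain from other beliefs is at most
\[
\sum_{t\geq1}\frac b4\,\gamma_{t+1}
\leq\frac{2\kappa}{g}\sum_{t\geq1}\gamma_t
\leq\frac{\kappa\chi}{g}\leq\frac{C_0\kappa\chi}{v}.
\]
This proves Part~4. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:overtime}}
\begin{proof}
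Fix the opening behavior in the statement. This is configuration (II), and by
(B2) we may take $v=\mu(1-\mu)L^{-N}$. At a request for an opening ballot, let
$P_s\geq q$ be the probability, given the record, that its author's signal is
$s$. Prescribe
\[
u(+)=Q(1-\delta)+\frac{c}{P_+},\qquad u(-)=Q(\delta)-\frac{c}{P_-}
\]
for the closers, and $u(\pm)=\pm(2\kappa+c/q)$ for the other DReps. These
numbers are bounded by $U=2\kappa+c/q$. Choose $\chi=1/2$ if $c=0$. Otherwise
choose $\chi\in(0,1/2]$ with $C_0\kappa\chi/v\leq c$. Let
$B_0=C_0N(U+\kappa)/(\chi v)$, and use the strategies of
Lemma~\ref{lem:overtime}.

By Parts~2 and~4 of the lemma, these strategies are optimal in overtime even if
research is allowed. A closer who has deviated to an inconsistent type plays a
best response. One exists because she faces a discounted problem with finitely
many actions and bounded values.

Consider an opening ballot. By Part~2, the payoff from later ballots is the same
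whether its author votes $+$ blindly, votes $-$ blindly, or consults and follows
her signal. By Part~1, the last plan exceeds the two blind votes by
\begin{equation}\label{eq:research}
P_-\bigl(\xi-u(-)\bigr)-c\qquad\text{and}\qquad P_+\bigl(u(+)-\xi\bigr)-c,
\end{equation}
respectively.

The remaining plans consult the signal and then ignore or reverse it. Since
$u(-)\leq u(+)$, none of them earns more from the opening ballot than the better
blind vote. If $c>0$, they cost $c$ and gain at most $c$ in overtime. If $c=0$,
both signals are consistent types and they gain nothing. So these plans offer no
improvement.

For a closer, the quantities in \eqref{eq:research} equal
$P_-(\xi-Q(\delta))$ and $P_+(Q(1-\delta)-\xi)$. It is therefore optimal to vote
$+$ blindly when $\zeta<\delta$, to vote $-$ blindly when $\zeta>1-\delta$, and
to follow the signal otherwise. This is wavering at rate $\delta$. For every
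other DRep, both quantities are at least $q\kappa>0$, and $u(-)<\xi<u(+)$.
Learning and following her signal is her unique best response.

All records have positive probability, so Bayes' rule determines beliefs. The
opening ballots coincide with the signals with probability at least $1-2\delta$,
which gives the bound on success. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We use configuration (I) with $u(+)=Q(3/4)$, $u(-)=Q(1/4)$, and $U=\kappa$. It
is then optimal for the author of an opening ballot to vote her signal with
probability $3/4$. Given the state, opening ballots are independent, and each is
correct with probability $r=1/2+x/2$. Put
\[
\Lambda=\frac{r}{1-r},\qquad t_0=\bigl\lceil2x^{-2}\ln(2/\varepsilon)\bigr\rceil .
\]
Both protocols accept exactly when opening ballots for $+$ outnumber those for
$-$. By Hoeffding's inequality, $t_0$ such ballots fail to have a strict correct
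majority with probability at most $e^{-t_0x^2/2}\leq\varepsilon/2$.

\paragraph{Sealed ballots.}
Run the overtime rule once with $m=t_0$ sealed opening ballots. Open those that
were not drawn after overtime ends. Lemma~\ref{lem:overtime} applies with
$\chi=1/2$ and $v=\mu(1-\mu)/\Lambda$, so a prize of order $\kappa t_0$
suffices.

\paragraph{Public ballots.}
Proceed in rounds. Each round runs the overtime rule with one public opening
ballot and three new DReps. The \emph{lead} is the sum of the opening ballots
cast so far. Let $H$ be the least integer with $\Lambda^{H}\geq4/\varepsilon$.
Fix an integer $M=M(x)\geq1$ with $(1-x)^M\leq1/(2\Lambda)$, and put
\[
n_j=M(H-|j|)\qquad\text{for }|j|\leq H .
\]
Stop when the lead takes some value $j$ for the $(n_j+1)$-th time, counting its
initial value, or after $t_0$ rounds. In particular, the protocol stops on
reaching $\pm H$, and at most $n_j$ rounds start at lead $j$. We have
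\[
\sum_{|j|<H}n_j\Lambda^{-(H-|j|)/2}\leq
\Sigma:=1+2M\sum_{i\geq1}i\Lambda^{-i/2}.
\]
For a round starting at lead $j$, set
\[
\chi_j=\frac{\Lambda^{-(H-|j|)/2}}{2\Sigma},\qquad
v_j=\frac{\mu(1-\mu)}{2\Lambda^{|j|+1}},\qquad
b_j=\frac{2C_0\kappa}{\chi_jv_j}.
\]
We apply Lemma~\ref{lem:overtime} inductively. Earlier overtimes have moved the
public log-odds by at most $\sum_jn_j\chi_j\leq1/2$ in total, and each opening
ballot moves them by $\pm\ln\Lambda$. Thus $v_j$ is a valid bound for the
current round. A DRep votes and is paid only in her own round, so the strategies
for the separate rounds form an equilibrium.

The prize $b_j$ is a constant multiple of
$\kappa\Lambda^{H}\Lambda^{-(H-|j|)/2}$. Total payments are therefore at most
$\sum_jn_jb_j=O(\kappa\Lambda^H)=O(\kappa/\varepsilon)$ in every realization.

In state $+$, the lead follows a simple random walk with upward probability $r$.
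The unstopped walk reaches $j\leq0$ with probability $\Lambda^{-|j|}$, and
returns to its current position with probability $2(1-r)=1-x$. Hence the
probability of stopping at some $j\leq0$ because of the visit limit is at most
\[
\sum_{j=-H}^{0}\Lambda^{-|j|}(1-x)^{n_j}
\leq\Lambda^{-H}\sum_{i\geq0}2^{-i}\leq\frac\varepsilon2 .
\]
Stopping after $t_0$ rounds adds at most $\varepsilon/2$ to the error. The same
bounds hold in state $-$, counting ties as errors. Each round uses three DReps
and three ballots in expectation, which gives the bounds on size and length.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We may assume that all ballots are opened just before the protocol stops, since
this changes no incentives. We use the Bretagnolle--Huber inequality
\cite[Lemma~2.6]{Tsy}: for distributions $P,P'$ on a countable set,
\begin{equation}\label{eq:BH}
\sum\min\{P,P'\}\geq\tfrac12e^{-\KL(P\|P')} .
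\end{equation}

\paragraph{Pressure as an entropy cost.}
The cheapest way to vote $+$ with probability $y$ is to do so when $\zeta<y$.
Under logistic pressure, its expected cost is
\[
\phi(y)=\lambda\bigl[y\ln(2y)+(1-y)\ln(2(1-y))\bigr]\leq\lambda\ln2 .
\]
A \emph{plan} specifies $y$ as a function of the record and the DRep's own
ballots. Averaging her equilibrium strategy over her pressure draws gives a plan
for each signal. This plan induces the same distribution of records at no
greater cost, and she is free to adopt any plan. Hence her plan maximizes
expected payment minus the expected sum of the costs $\phi(y)$, from every
information set of positive probability. Below, ``cost'' refers to these terms.

Following her pressure is free, and payments are nonnegative. Thus each DRep's
expected remaining cost is at most her expected payment. Summing gives
\begin{equation}\label{eq:cost}
\E[\text{total cost after }h\mid h]\leq B
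\end{equation}
at every record $h$ of positive probability.

\paragraph{The information supplied by one DRep.}
Fix such a record. Let $P_\theta$ be the law of the final record $\bar h$ given
$h$ and $\theta$, and let $\E_\theta$ denote expectation given $h$ and $\theta$.
By the product form,
\[
\KL(P_+\|P_-)=\sum_iD_i,\qquad
D_i=\E_+\!\left[\ln\frac{\ell_i^+(\bar h)\,\ell_i^-(h)}
{\ell_i^-(\bar h)\,\ell_i^+(h)}\right]\leq2\ln L .
\]
Consider a DRep $i$ with no unopened ballot at $h$, and let
$\nu_\theta=\Pr(s_i=+\mid\theta,h)$. If $h$ reveals her signal, then $D_i=0$.
Otherwise the odds of $\nu_+$ are $L^2$ times those of $\nu_-$, so
\[
0\leq\nu_+-\nu_-\leq L^2\nu_-(1-\nu_-).
\]
Let $\sigma^+$ and $\sigma^-$ be her continuation plans for the two signals. By
(B1), the law $R_\theta(\sigma)$ of $\bar h$ in state $\theta$ when she uses
plan $\sigma$ does not depend on her actual signal. Write $R^s=R_+(\sigma^s)$.
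The product form gives
\[
D_i=\KL\bigl(\nu_+R^++(1-\nu_+)R^-\,\big\|\,\nu_-R^++(1-\nu_-)R^-\bigr).
\]
The second mixture is at least $\nu_-(1-\nu_-)(R^++R^-)$ pointwise. Bounding
$\KL$ by the chi-square divergence, we obtain
\[
D_i\leq L^4\nu_-(1-\nu_-)\sum_{\bar h}\frac{(R^+-R^-)^2}{R^++R^-}.
\]
Let $\bar\sigma$ be the plan equivalent to choosing between $\sigma^+$ and
$\sigma^-$ by one fair coin. Then $R_\theta(\bar\sigma)$ is the average of
$R_\theta(\sigma^+)$ and $R_\theta(\sigma^-)$. Define
\[
J_\theta=\tfrac12\sum_{s}\KL\bigl(R_\theta(\sigma^s)\,\|\,R_\theta(\bar\sigma)\bigr).
\]
Apply the inequality $(1+t)\ln(1+t)+(1-t)\ln(1-t)\geq t^2$ with
$t=(R^+-R^-)/(R^++R^-)$. It shows that the sum over $\bar h$ above is at most
$4J_+$. Hence
\begin{equation}\label{eq:Di}
D_i\leq4L^4\nu_-(1-\nu_-)J_+ .
\end{equation}

Let $K_\theta(\sigma)$ be her expected remaining cost in state $\theta$. By the
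chain rule, $K_\theta(\sigma)=\lambda\KL(R_\theta(\sigma)\|R_\theta(\sigma^0))$,
where $\sigma^0$ casts every ballot by a fair coin. The costs
$K_\theta(\sigma^\pm)$ are finite by \eqref{eq:cost}. Expanding the logarithms
gives
\begin{equation}\label{eq:JS}
K_\theta(\bar\sigma)=\tfrac12K_\theta(\sigma^+)+\tfrac12K_\theta(\sigma^-)
-\lambda J_\theta .
\end{equation}

\paragraph{Part 1.}
Take $h$ to be the initial record, so that $\nu_+=p$ and $\nu_-=q$. Since
$K_+(\bar\sigma)\geq0$, equations \eqref{eq:Di} and \eqref{eq:JS} give
\[
D_i\leq\frac{2L^4}{\lambda}\bigl[pK_+(\sigma^+)+qK_+(\sigma^-)\bigr].
\]
The bracket is her expected cost in state $+$. By \eqref{eq:cost}, these
brackets sum to at most $B/\mu_0$. Now \eqref{eq:BH} yields
$\varepsilon\geq\frac{\mu_0}{2}\exp(-2L^4B/(\mu_0\lambda))$, which is Part~1.

\paragraph{Incentives at an extreme belief.}
Return to a general $h$, and let $o$ be the public odds of state $-$. Let $o_s$
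be DRep $i$'s odds of that state when her signal is $s$. By (B3),
$0\leq o_--o_+\leq L^2o$. Write $V_\theta(\sigma)$ for her expected payment
minus remaining cost in state $\theta$, and put
$\Delta_\theta=V_\theta(\sigma^-)-V_\theta(\sigma^+)$.

The plan $\sigma^s$ maximizes $V_++o_sV_-$. In particular, it does at least as
well as $\bar\sigma$. Expected payments are linear in the law of $\bar h$, so
\eqref{eq:JS} and $J_-\geq0$ give
\[
\lambda J_++\tfrac12(\Delta_++o_+\Delta_-)\leq0,\qquad
\lambda J_+-\tfrac12(\Delta_++o_-\Delta_-)\leq0 .
\]
Adding them yields $4\lambda J_+\leq(o_--o_+)\Delta_-$. Payments and costs are
nonnegative, so
\[
\Delta_-\leq\E_-[f_i\mid s_i=-]+K_-(\sigma^+).
\]
Multiplied by $\nu_-(1-\nu_-)$, the right side is at most her expected payment
plus her expected remaining cost in state $-$. By \eqref{eq:Di}, $D_i$ is at
most $L^6o/\lambda$ times this sum.

Let $\Gamma=\E_-[\text{total cost after }h]$. At most $k$ DReps have unopened
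ballots, and each of them has $D_i\leq2\ln L$. Summing over all DReps and using
the budget constraint, we obtain
\begin{equation}\label{eq:stall}
\KL(P_+\|P_-)\leq2k\ln L+\frac{L^6o}{\lambda}(B+\Gamma).
\end{equation}

\paragraph{Costs in the unlikely state.}
If the length is at most $T$, then $\Gamma\leq\lambda T$. For a general bound,
let $\pi_t$ be the public probability of state $-$ after $t$ further steps. This
is a martingale with $\pi_0=o/(1+o)$. Let $\phi_t$ be the cost of a ballot
requested at that record, or zero if there is none. The cost $\phi_t$ is
determined by the voter's information, and by (B3) she assigns probability at
most $L^2\pi_t$ to state $-$. Thus, with expectations conditional on $h$,
\[
\pi_0\Gamma\leq L^2\,\E\sum_t\pi_t\phi_t
=L^2\int_0^1\E\sum_t\mathbf 1\{\pi_t>u\}\,\phi_t\;du .
\]
By the maximal inequality for nonnegative martingales, $\pi_t$ ever exceeds $u$
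with probability at most $\min\{1,\pi_0/u\}$. By \eqref{eq:cost}, the expected
cost from the first such record onward is at most $B$. Integrating over $u$
gives
\begin{equation}\label{eq:Gamma}
\Gamma\leq L^2B\bigl(1+\ln(1/\pi_0)\bigr).
\end{equation}

\paragraph{Part 2.}
Put $\eta=12L^{2k+2}\varepsilon<\mu_0$. Initially the odds of both states exceed
$\eta$. Consider the first record at which the odds of one state are at most
$\eta$. If the protocol ends without reaching such a record, its conditional
error is at least $\eta/2>\varepsilon$. Hence some such first record $h$ has
conditional error at most $\varepsilon$.

By symmetry, assume that the unlikely state at $h$ is $-$. By (B2), its odds
satisfy $\eta/L^2<o\leq\eta$. Combining \eqref{eq:BH} and \eqref{eq:stall},
\[
\varepsilon\geq\frac{o}{2(1+o)}e^{-\KL(P_+\|P_-)}
\geq3\varepsilon\exp\!\left(-\frac{L^6\eta}{\lambda}(B+\Gamma)\right).
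\]
Since $\ln3>1$, it follows that
\[
B+\Gamma\geq\frac{\lambda}{L^6\eta}=\frac{\lambda}{12L^{2k+8}\varepsilon}.
\]
With $\Gamma\leq\lambda T$, this is the bound involving the length. For the
other bound, note that $\pi_0\geq o/2\geq6\varepsilon$ and $\varepsilon<1/12$.
Then \eqref{eq:Gamma} gives $B+\Gamma\leq2L^2B\ln(1/\varepsilon)$, which
completes the proof. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:price}}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. Its public protocol has length
below $\varepsilon^{-1/2}$ for small $\varepsilon$.

Logistic pressure with $\lambda=\kappa/6$ is $\kappa$-moderate and atomless. The
first lower bound is therefore Part~1 of Theorem~\ref{thm:lower}. The second and
third follow from Part~2 with $k=1$, taking $T=\varepsilon^{-1/2}$ for the
third. The fourth is Theorem~\ref{thm:deadline}.

For the last statement, either $12L^{2k+2}\varepsilon\geq\mu_0$ or Part~2 of
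Theorem~\ref{thm:lower} applies. If $B/\kappa$ is polynomial in
$\log(1/\varepsilon)$, both cases give $L^{2k}\geq\varepsilon^{-1+o(1)}$. \qed
\end{proof}

\end{document}
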